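# The Price of Making the Cut: An Information-Theoretic Approach to Tiered Interviewing

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does a firm lose by finishing every resume screening before its first phone interview, and every phone interview before its first site visit? We compare the best $m$-tier process on $n$ independent applicants with the best *rolling* process, which has the same resources but may interleave interviews in any adaptive order. When each tier has a fixed number of interviews, we show that tiering loses a factor $O(\log^3 n)$ for every monotone subadditive objective, however many tiers there are. For submodular objectives it loses a constant. When shortlists must instead obey combinatorial rules, each tier costs one logarithmic factor: for fixed $m$, the worst-case loss lies between $(\log n)^{m+1-o(1)}$ and $O(\log^{m+2}n)$. Against firms that settle one applicant at a time, the exponent is exactly $m+1$. Our main tool shows that a sparse sample of any adaptively selected cohort can be reproduced by rules that each see only one applicant's scores.

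> *"For many are called, but few are chosen."* – Matthew 22:14

## 1 Introduction

Firms and universities hire in tiers. They screen a pool, cut it to a shortlist, interview the shortlist, and cut again. Schumann et al. [2019] formalized this practice as a bandit problem and gave algorithms for allocating interviews within it. The practice has a cost of its own. A firm that learns something at a site visit might want to screen a different part of the pool, but by then its screening budget is spent.

In this paper, we measure that cost. We call a process *rolling* if it can use the result of any interview to choose the next one, in any tier. The *price of tiering* is the ratio between the expected cohort values of the best rolling process and the best tiered process.

Using techniques from information theory and stochastic probing, we show that the price depends sharply on how shortlists are constrained. If tiers are limited only by head counts, the price is $O(\log^3 n)$ for any number of tiers, and at most $9$ for submodular objectives (§3). Under arbitrary downward-closed rules it is at most $(C\log n)^{m+2}$ (§4). We then construct instances with price $(\log n)^{m+1-o(1)}$, so one logarithm per tier is unavoidable (§5).

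## 2 A Formal Model of Tiered and Rolling Interviewing

This section defines the model and reviews related work. Logarithms are natural, $n\ge2$, and $C$ denotes an absolute constant.

**Applicants and scores.** Each applicant $a\in[n]$ has a *record* $X_a=(X_{a,1},\dots,X_{a,m})$, and an interview in tier $i$ reveals the score $X_{a,i}$. Records of different applicants are independent, with known distributions of finite support. Scores within a record may be arbitrarily dependent, and none of our bounds depends on the support sizes. A *file* is a pair $(a,x)$, where $x$ is a prefix of a possible record of $a$.

**Shortlists.** Let $A_i$ be the set of applicants interviewed in tier $i$. Applicants take the tiers in order, so $A_1\supseteq\dots\supseteq A_m$. Each tier has a decision class $\mathcal M_i\subseteq2^{[n]}$, closed under taking subsets, and we always require $A_i\in\mathcal M_i$. The basic case is a *head count*, $\mathcal M_i=\{S:|S|\le K_i\}$. A budget $T_i$ with cost $j_i$ per interview gives $K_i=\lfloor T_i/j_i\rfloor$. General classes can express quotas, scheduling conflicts, and interviewer expertise.

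**Objectives.** The firm earns $w(S)$, where $S$ is the set of complete files of $A_m$. We assume that $w(\varnothing)=0$ and that $w$ is monotone and *subadditive*: $w(S\cup T)\le w(S)+w(T)$. The posterior expectations of the top-$K$ and diversity objectives of Schumann et al. [2019] are submodular functions of the set of files, and hence subadditive. A final cut to $K$ hires is one more tier with a constant score.

We call $w$ *linear with a cohort rule* if each complete file has a nonnegative utility and $w(S)$ is the largest total utility of a subset of $S$ in a downward-closed class $\mathcal M_{m+1}$. Such objectives are subadditive but usually not submodular.

**Tiered and rolling policies.** A *tiered* policy chooses $A_1$, sees its scores, chooses $A_2$, and so on. A *rolling* policy chooses interviews one by one, in any order that respects each applicant's own sequence of tiers. We write $\mathrm{Tier}$ and $\mathrm{Roll}$ for their optimal expected values.

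For a linear objective with a cohort rule, a rolling policy is *one-at-a-time* if it irrevocably hires or rejects each applicant before starting the next. It earns the total utility of its hires.

The algorithms of Schumann et al. also adapt within a tier. This can only help a tiered firm, so our upper bounds still apply. Our lower bound applies after adding one tier.

**Adaptivity gaps.** For $m=1$, the price of tiering is the adaptivity gap of stochastic probing. For submodular objectives this gap is $e/(e-1)$ under a head count [Asadpour and Nazerzadeh, 2016] and $2$ in general [Bradač et al., 2019]. Gupta et al. [2017] asked whether it is polylogarithmic for subadditive objectives. Li et al. [2025] proved bounds of $O(\log^2n)$ for monotone norms and $O(\log^3n)$ for subadditive objectives with pass/fail scores. Rubinstein and Singla [2026] proved a lower bound of $\tilde\Omega(\log^2n)$. These two papers are the closest to ours.

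**Multiple stages.** Work on multi-step inspection and hiring pipelines obtains constant factors for structured objectives and constraints [Guha and Munagala, 2007; Epstein and Ma, 2022; Chawla et al., 2024]. Work on limited adaptivity lets every round start on new items [Agarwal et al., 2019], which a tiered firm cannot do. We know of no earlier bounds for several tiers with general objectives or rules. Applying a one-tier bound once per tier would cost at least $(\log n)^{2-o(1)}$ each time.

## 3 Hiring on a Fixed Budget with SOLO

In this section, we present Simulate Once, Look at Own scores (SOLO), a tiered policy for head counts. It imitates a rolling policy $\pi$ by giving each applicant a *protocol*: a randomized rule that decides from that applicant's own scores whether to continue.

Algorithm 1 gives pseudocode. Its input includes a *target set* $H$ of finalists of $\pi$, chosen so that every subset of $H$ is worth at least some price $q$ per member. An *$\varepsilon$-sample* contains each applicant independently with probability $\varepsilon$.

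**Algorithm 1: SOLO**

*Require:* a rolling policy $\pi$ with target set $H$; a rate $\varepsilon=\Theta(1/\log^2n)$; an integer $r=O(\log n)$.

1. Simulate one run of $\pi$ on imaginary records. Let $G_a$ be its history just before it first interviews $a$.
2. Let $P$ be a union of $r$ independent $\varepsilon$-samples. Let $Z$ list $P$, the imaginary records of $P$, and $H\cap P$.
3. For each $a\notin P$, build a protocol that imitates how $\pi$ treats $a$, conditionally on $(G_a,Z)$.
4. Draw a new $\varepsilon$-sample $B$.
5. For $i=1,\dots,m$, let $A_i$ be the members of $B\setminus P$ whose protocols ask for score $i$. If $|A_i|>K_i$, abort and hire nobody. Otherwise interview $A_i$.
6. Return $A_m$.

The difficulty is that the members of $H$ may be valuable only in particular combinations, while the protocols act independently. The summary $Z$ coordinates them. It is long enough that a further sparse sample of $H$ is nearly independent given $Z$ and the simulated histories. It is also short enough to reveal little about scores outside $P$, so real scores can replace imaginary ones. Lemma 1 in Appendix B makes this precise.

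**Theorem 1.** *For any number of tiers, any head counts, and any monotone subadditive objective,*
$$\mathrm{Roll}\le C\log^3 n\cdot\mathrm{Tier}.$$
*If the objective is submodular, then $\mathrm{Roll}\le9\,\mathrm{Tier}$. In that case also $\mathrm{Tier}\ge\big(1-1/e-O(\sqrt{\log K/K})\big)\mathrm{Roll}$ as $K=\min_iK_i\to\infty$.*

The first bound has the same order as the one-tier subadditive bound of Li et al. [2025]. The submodular bounds use standard rounding tools, and $1-1/e$ is already optimal for one tier. A policymaker who constrains tiers only by size can therefore add tiers without weakening any of these guarantees.

## 4 Hiring with Combinatorial Shortlists

Under general decision classes, an applicant may be promising and still be incompatible with the rest of the shortlist. We handle this by applying the construction behind SOLO to one tier at a time, from last to first.

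At each tier we maintain a target set whose $\varepsilon$-sample is almost entirely usable by a tiered policy. The same rate $\varepsilon$ serves every tier, so the factor $1/\varepsilon$ is paid once. The recurring cost comes from restricting attention to applicants with comparable chances of advancing, which loses one logarithm per tier.

**Theorem 2.** *For any downward-closed classes $\mathcal M_1,\dots,\mathcal M_m$ and any monotone subadditive objective,*
$$\mathrm{Roll}\le(C\log n)^{m+2}\cdot\mathrm{Tier}.$$
*For a linear objective with a cohort rule, every one-at-a-time policy earns at most $(C\log n)^{m+1}\cdot\mathrm{Tier}$.*

## 5 Hard Instances

This section shows that the losses above are real.

**Head counts.** Some dependence on $n$ is necessary in Theorem 1, by a tree example in the style of Gupta et al. [2017]. Place applicants at the non-root nodes of a $b^2$-ary tree of depth $b$, each passing with probability $b^{-2}$. Allow $b^3$ interviews, and let the value be the largest number of passing interviewees on one root-to-leaf path.

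A rolling policy walks down the tree and earns at least $b/2$. A fixed shortlist contains at most $b^6$ chains of four nodes, each passing entirely with probability $b^{-8}$, so it earns at most $3+1/b$. The price is thus $\Omega(\log n/\log\log n)$.

**Combinatorial rules.** We arrange each tier in levels of geometrically growing size and equal total value, as Rubinstein and Singla [2026] do for one tier. An error-correcting code ties the applicants allowed in each level to those kept in earlier levels. A tiered firm can then profit from essentially one level. We set the pass probabilities of the next tier to erase the differences in scale, which lets us repeat the construction.

**Theorem 3.** *For all $m\ge1$ and $n\ge16$, there is an instance with pass/fail scores, a linear objective with a cohort rule, and $\mathrm{Tier}>0$, on which a one-at-a-time policy earns at least*
$$\left(\frac{\log n}{300\,m^2\log\log n}\right)^{m+1}\mathrm{Tier}.$$
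*With one additional tier, the same ratio holds against tiered policies that adapt within each tier.*

For fixed $m$, Theorems 2 and 3 determine the one-at-a-time price up to powers of $\log\log n$. They determine the general price up to one further logarithm.

## 6 Conclusions & Discussion of Future Research

We bounded the value a firm gives up by interviewing in tiers. Under head counts the bound does not depend on the number of tiers. Under combinatorial rules the worst-case loss grows by one logarithm per tier.

Two gaps remain. We do not determine where the general exponent lies in $[m+1,m+2]$, and we do not know whether the exponent $3$ in Theorem 1 is optimal.

**Discussion.** Our results compare optimal policies and make no claim about computing them efficiently. They assume independent applicants with known score distributions, whereas Schumann et al. [2019] use no prior. The constants are not optimized, and the hard instances use rules far more intricate than a real committee would.

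## References

- A. Agarwal, S. Assadi, S. Khanna. Stochastic submodular cover with limited adaptivity. *SODA*, 2019.
- A. Asadpour, H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 2016.
- D. Bradač, S. Singla, G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. *RANDOM*, 2019.
- G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.
- S. Chawla, D. Christou, A. Harlev, Z. Scully. Combinatorial selection with costly information. arXiv:2412.03860, 2024.
- C. Chekuri, J. Vondrák, R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Computing*, 2014.
- V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.
- S. Dobzinski. Two randomized mechanisms for combinatorial auctions. *APPROX*, 2007.
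- B. Epstein, W. Ma. Selection and ordering policies for hiring pipelines via linear programming. arXiv:2210.04059, 2022.
- S. Guha, K. Munagala. Approximation algorithms for budgeted learning problems. *STOC*, 2007.
- A. Gupta, V. Nagarajan, S. Singla. Adaptivity gaps for stochastic probing: submodular and XOS functions. *SODA*, 2017.
- J. Li, Y. Liu, Y. Zhang. Adaptivity gaps for stochastic probing with subadditive functions. *FOCS*, 2025.
- A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- A. Rubinstein, S. Singla. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437, 2026.
- C. Schumann, Z. Lang, J. S. Foster, J. P. Dickerson. Making the cut: a bandit-based approach to tiered interviewing. *NeurIPS*, 2019.

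## A Table of Symbols

| Symbol | Summary |
|---|---|
| $n,\ m,\ L$ | Number of applicants, number of tiers, and $\log n$ |
| $A_i,\ \mathcal M_i,\ K_i$ | Shortlist, decision class, and head count of tier $i$ |
| $H,\ k,\ q$ | Target set, its expected size, and its price per member |
| $W,\ G_a$ | A run, and its history before the first interview of $a$ |
| $P,\ Z$ | Pinned applicants and their summary |
| $B,\ D$ | An $\varepsilon$-sample, and the files its protocols accept |
| $\mathrm{Ent},\ I$ | Entropy and mutual information |
| $\mathrm{KL},\ \mathrm{TV}$ | Relative entropy and total variation distance |

## B Proofs

Appendix B.1 proves the main lemma, and Appendix B.2 collects facts about objectives. Appendices B.3–B.5 prove the three theorems.

An applicant whose singleton is missing from some $\mathcal M_i$, $i\le m$, can never be a finalist. Its scores serve only as random bits, so we ignore it in the upper bounds. For the others, put $v_a=w(\{(a,X_a)\})$ and $\bar v=\max_a\mathbb Ev_a$. Interviewing a single applicant, and subadditivity, give
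$$\bar v\le\mathrm{Tier}\le\mathrm{Roll}\le n\bar v. \tag{1}$$
In the upper bounds we may therefore assume that $\bar v>0$ and that $n$ exceeds any fixed constant. We let $\pi$ be an optimal deterministic rolling policy and write $L=\log n$.

### B.1 Reproducing a sparse sample

A *process* consists of the following, all with finite support:

- initial information $\xi$;
- records $\omega_1,\dots,\omega_n$, which given $\xi$ are independent with laws $p_a$ that may depend on $\xi$;
- a deterministic rule that, from $\xi$ and the scores seen so far, either reveals some applicant's next score or stops;
- a random set $H$ of applicants whose records were fully revealed, which may depend on everything above and on further randomness.

A *run* is $W=(\xi,\omega,H)$. Let $d_a$ be the number of revealed scores of $a$. Let $G_a$ consist of $\xi$ and all interviews and scores before the first interview of $a$, or all of them if $d_a=0$.

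Order the applicants $a_1,\dots,a_n$ by first interview, placing those never interviewed last, by index. Then $G_a$ determines whether $d_a\ge1$, the position of $a$, and the identities and histories of its predecessors. In particular, $h_t=(a_t,G_{a_t})$ determines $h_{t-1}$.

For a set $P$ write $Z(P)=(P,\omega_P,H\cap P)$. Call a function $\varphi$ on sets of files *gentle* if adding a file increases it by an amount in $[0,1]$. As an argument of $\varphi$, a subset of $H$ stands for its files.

**Lemma 1.** *Suppose $k=\mathbb E|H|\ge n^{-10}$. Let $\eta\in(0,1)$ and $\varepsilon=\eta^2/(50000L^2)$. There are a random set $P$ independent of $W$, and protocols determined by $W$ and $Z=Z(P)$, with the following properties. Draw an independent $\varepsilon$-sample $B$, and run its members' protocols independently on fresh records with laws $p_a$. Let $D$ be the set of complete files they accept. Then:*

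1. *Given $(W,Z)$, the protocol of $a$, if run, asks for score $i$ with probability at most $2\Pr[d_a\ge i\mid G_a,Z]$. In particular, it asks for nothing if $d_a=0$.*
2. *$\mathbb E|D|\ge\varepsilon k/4$.*
3. *$\mathbb E\varphi(D)\le\mathbb E\varphi(H\cap B)+\eta\varepsilon k$ for every gentle $\varphi$.*

*Suppose in addition that records have one score and that $(G_a,\omega_a)$ determines whether $a\in H$. Then we may instead take $\varepsilon=\eta^2/(112L)$, provided this is at least $n^{-2}$. The protocol of $a$ then accepts with probability $\frac12\Pr[a\in H\mid G_a]$.*

Step 2 below is a form of the pinning argument of Montanari [2008] and Raghavendra and Tan [2012]. Step 3 builds a conditionally independent copy, as in decoupling theory [de la Peña and Giné, 1999]. Its backward sweep along a simulated run is inspired by Li et al. [2025].

*Proof.* Put $\beta=1/(400L)$. Let $Y_a=\omega_a$ if $a\in H$ and $Y_a=\bot$ otherwise.

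Indicators of $n$ events whose probabilities sum to at most $s\le n$ have entropies summing to at most $s\log(en/s)$. So if $P$ is independent of $W$ and contains each applicant with probability at most $\beta$, then
$$\mathrm{Ent}(H\cap P\mid P)\le13\beta kL\le k/30,\qquad \sum_a\mathrm{Ent}(\mathbf 1_{a\in H})\le12kL. \tag{2}$$

**Step 1: the summary says little about other records.** For a fixed set $P$ we claim
$$\sum_{a\notin P}I(\omega_a;Z(P)\mid G_a)\le\mathrm{Ent}(H\cap P). \tag{3}$$
Let $G_a^+$ consist of $\xi$, $\omega_P$, and the full records of the predecessors of $a$. It determines $G_a$. Each $a_t$ is a function of $\xi$ and the full records of $a_1,\dots,a_{t-1}$. Hence, for $a\notin P$, the record $\omega_a$ has law $p_a$ given $G_a^+$.

It follows that $I(\omega_a;Z(P)\mid G_a)\le I(\omega_a;H\cap P\mid G_a^+)$. Summing by the chain rule in the order $a_1,\dots,a_n$ gives (3).

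**Step 2: choosing the summary.** Let $R=\lfloor\beta/\varepsilon\rfloor\ge52L/\eta^2$. Take $R$ independent $\varepsilon$-samples and let $P_r$ be the union of the first $r$. The quantities
$$e_a(r)=\mathrm{Ent}\big(Y_a\mid G_a,Z(P_r\setminus\{a\})\big)$$
are nonincreasing in $r$. Since $Y_a$ is a function of $(\omega_a,\mathbf 1_{a\in H})$,
$$e_a(0)-e_a(R)\le\mathrm{Ent}(\mathbf 1_{a\in H})+I\big(\omega_a;Z(P_R\setminus\{a\})\mid G_a\big). \tag{4}$$
The event $a\notin P_R$ has probability at least $1/2$ and is independent of $(W,P_R\setminus\{a\})$. By (3), the mutual informations in (4) therefore sum to at most $2\,\mathrm{Ent}(H\cap P_R\mid P_R)$.

By (2), the right sides of (4) sum to at most $13kL$. So some $r<R$ satisfies
$$\sum_a\big(e_a(r)-e_a(r+1)\big)\le\eta^2k/4. \tag{5}$$
Set $P=P_r$ and $Z=Z(P)$, and let $B$ be the next sample.

For $a\notin P$, let $\nu_a$ be the law of $Y_a$ given $(G_a,Z)$. Let $\nu_a'$ be its law given $(G_a,Z((P\cup B)\setminus\{a\}))$. Neither depends on whether $a\in B$, so (5) gives
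$$\mathbb E\sum_{a\in B\setminus P}\mathrm{KL}(\nu_a'\|\nu_a)\le\varepsilon\eta^2k/4.$$
For any two laws, Cauchy–Schwarz and the inequality $\sum(\sqrt{\nu'}-\sqrt\nu)^2\le\mathrm{KL}(\nu'\|\nu)$ give
$$\mathrm{TV}(\nu',\nu)\le\sum_{x\ne\bot}|\nu'(x)-\nu(x)|\le\sqrt{2\,\mathrm{KL}(\nu'\|\nu)\,\big(2-\nu'(\bot)-\nu(\bot)\big)}.$$
The sum of $2-\nu_a'(\bot)-\nu_a(\bot)$ over $B\setminus P$ has mean at most $2\varepsilon k$. A second use of Cauchy–Schwarz yields
$$\mathbb E\sum_{a\in B\setminus P}\mathrm{TV}(\nu_a',\nu_a)\le\eta\varepsilon k. \tag{6}$$

**Step 3: backward coupling.** Fix $P$ and $B$. We construct variables $\hat Y_a$, $a\in B\setminus P$, that given $W$ are independent with laws $\nu_a$. At the same time we construct a second run that mostly agrees with them.

For a run, let $\Psi_t$ list $h_t$, $Z$, and the values $Y_b$ for all $b\in B\setminus P$ in positions after $t$. Start with $W^{n+1}=W$. For $t=n,\dots,1$, draw $W^t$ from the law of a run conditioned on $\Psi_t=\Psi_t(W^{t+1})$. Every $W^t$ has the law of $W$, and it shares $h_t$ and $Z$ with $W$.

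If $a=a_t(W)$ lies in $B\setminus P$, draw $\hat Y_a$ jointly with $W^t$. Conditionally on all previous draws, give it law $\nu_a$ and couple it maximally with $Y_a(W^t)$. Since $\nu_a$ is determined by $W$, the variables $\hat Y_a$ have the required joint law. The remaining steps preserve $Y_a$, so $Y_a(W^1)=Y_a(W^t)$.

The probability of a disagreement at this step is the total variation distance between $\nu_a$ and the law of $Y_a$ given $\Psi_t$. Both are evaluated at $W^{t+1}$, which has the law of $W$. On the event $a_t=a$, the list $\Psi_t$ determines $(G_a,Z)$ and is determined by $(G_a,Z((P\cup B)\setminus\{a\}))$. By convexity of total variation and (6), the expected total number of disagreements is at most $\eta\varepsilon k$.

Hence the set $\hat D=\{(a,\hat Y_a):\hat Y_a\ne\bot\}$ satisfies, for every gentle $\varphi$,
$$\mathbb E\varphi(\hat D)\le\mathbb E\varphi(H\cap B)+\eta\varepsilon k. \tag{7}$$

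**Step 4: the protocols.** Members of $P$ do nothing. For $a\notin P$, write $\Pr_a=\Pr[\,\cdot\mid G_a,Z]$. For a prefix $x$ of length $j$, let $E_x$ be the event that $d_a\ge j$ and $\omega_{a,\le j}=x$. Define
$$c(x)=\begin{cases}\Pr_a[d_a>j\mid E_x]&\text{if $x$ is incomplete},\\ \Pr_a[a\in H\mid E_x]&\text{if $x$ is complete},\end{cases}
\qquad
\rho_a(x)=\prod_{l\le j}\frac{\Pr_a[\omega_{a,l}=x_l\mid E_{x_{<l}},\,d_a\ge l]}{p_a(x_l\mid x_{<l})}.$$
Conditional probabilities given null events are taken to be zero. Then
$$\Pr_a[E_x]=p_a(x)\,\rho_a(x)\prod_{0\le l<j}c(x_{\le l}). \tag{8}$$
Call $x$ *good* if $\rho_a\in[1/2,2]$ at $x$ and at all its prefixes. The protocol acts as follows:

- At a good incomplete $x$, it continues with probability $c(x)$.
- At a good complete $x$, it accepts with probability $c(x)\rho_a(x)/2$.
- At any other $x$, it stops.

Property 1 follows from (8) and $\rho_a\ge1/2$. Also by (8), the protocol accepts a given good record $x$ with probability exactly $\nu_a(x)/2$, and it accepts no other record. So $D$ can be coupled to be a subset of $\hat D$, and (7) gives property 3.

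For property 2, fix $P$ and let $\tau_a=\omega_{a,\le d_a}$. Given $\xi$, $\omega_P$, and the history, each newly revealed score of $a\notin P$ has its conditional law under $p_a$. Additionally conditioning on $H\cap P$ changes this law. By the chain rule over interviews, the expected total relative entropy of these changes is at most $\mathrm{Ent}(H\cap P)$.

The history before interview $l$ of $a$ determines $G_a$, $\omega_{a,<l}$, and the fact that $d_a\ge l$. Convexity of relative entropy therefore gives
$$\sum_{a\notin P}\mathbb E\log\rho_a(\tau_a)\le\mathrm{Ent}(H\cap P). \tag{9}$$

Under $\Pr_a$, along the prefixes of $\tau_a$, the process $\log\rho_a$ is a submartingale and $1/\rho_a$ is a supermartingale. Stop at the first prefix that is not good, or at $\tau_a$ if there is none. The function $\psi(y)=\log y-1+1/y$ is nonnegative, and it exceeds $1/6$ outside $[1/2,2]$. Optional stopping gives
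$$\Pr[\tau_a\text{ is not good}]\le6\,\mathbb E\log\rho_a(\tau_a).$$
By (2) and (9), the expected number of such $a\notin P$ is at most $k/5$. Thus
$$\mathbb E|D|\ge\tfrac\varepsilon2\,(k-\beta k-k/5)\ge\varepsilon k/4.$$

**The final assertion.** Take $R=1$, so that $P=\varnothing$. Now $Y_a$ is a function of $(G_a,\omega_a)$, so the first term on the right of (4) can be dropped. The remaining terms sum to at most $2\varepsilon k\log(en/(\varepsilon k))\le28\varepsilon kL=\eta^2k/4$, which is (5). The rest of the proof is unchanged. Here $\rho_a=1$ on every prefix the protocol can reach, which gives the stated acceptance probability. ∎

### B.2 Prices and rare large values

The next lemma is the uniform-price argument of Dobzinski [2007].

**Lemma 2.** *Suppose every single file is worth at most $\tau$ and $\mathrm{Roll}\ge2\tau/n^4$. Then there are a price $q$ and a set $H$ of finalists of $\pi$ such that $w(S)\ge q|S|$ for all $S\subseteq H$, and*
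$$q\,\mathbb E|H|\ge\mathrm{Roll}/(16L),\qquad\mathbb E|H|\ge n^{-5}.$$

*Proof.* Let $H_q$ maximize $w(T)-q|T|$ over sets $T$ of finalists, and let $g(q)$ be the maximum. For $S\subseteq H_q$, subadditivity and maximality give $w(S)\ge w(H_q)-w(H_q\setminus S)\ge q|S|$.

We also have $g(q)-g(2q)\le q|H_q|$, and $g(q)=0$ for $q\ge\tau$. Sum over the at most $8L$ prices $q=2^j\tau/n^5<\tau$ with $j\ge0$. This gives $\mathrm{Roll}\le\tau/n^4+\sum_qq\,\mathbb E|H_q|$. The largest term satisfies both inequalities. ∎

**Deficiency.** For a nonnegative monotone function $V$ on sets of files and a price $q$, define
$$\mathrm{def}_{V,q}(T)=\min\Big\{\sum_{e\in T}(1-\theta_e)\ :\ \theta\in[0,1]^T,\ \ V(S)\ge q\sum_{e\in S}\theta_e\ \text{ for all }S\subseteq T\Big\}.$$
Restricting $\theta$, or extending it by zero, shows that this function is gentle. By definition,
$$V(T)\ge q\big(|T|-\mathrm{def}_{V,q}(T)\big). \tag{10}$$
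In Lemma 2, every subset of $H$ has $\mathrm{def}_{w,q}=0$.

**Stars.** For each upper bound we first show, with the appropriate factor $\Gamma$, that
$$\mathrm{Roll}\le\Gamma\cdot\mathrm{Tier}+2\tau/n^4\quad\text{whenever single files are worth at most }\tau. \tag{11}$$
To pass to general instances, take $\tau=n^3\bar v$, so that $2\tau/n^4\le\bar v$. Let $\sigma_a$ be the first $i$ with $\mathbb E[v_a\mid X_{a,\le i}]>\tau$, and call $a$ a *star* if such an $i$ exists. By Doob's inequality this has probability at most $n^{-3}$. By independence,
$$\mathbb E\sum_{a\ne b}v_a\mathbf 1\{b\text{ is a star}\}\le\bar v. \tag{12}$$
The objective that ignores stars is monotone, subadditive, and at most $w$, and its single files are worth at most $\tau$. So (11) implies
$$\mathrm{Roll}\le(\Gamma+1)\,\mathrm{Tier}+\mathbb E\sum_{\text{stars }a\in A_m}v_a, \tag{13}$$
where $A_m$ is the set of finalists of $\pi$.

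### B.3 Proof of Theorem 1

Replacing $K_i$ by $\min(n,K_1,\dots,K_i)$, we may assume $n\ge K_1\ge\dots\ge K_m=K\ge1$.

**Submodular objectives.** We combine single-applicant policies [Guha and Munagala, 2007], Poisson clocks [Calinescu et al., 2007], and contention resolution [Chekuri et al., 2014].

Fix $s\in(0,1)$. Independently for each $a$, with probability $s$, simulate $\pi$ on the real scores of $a$ and on private imaginary records for everyone else. This defines a protocol for $a$. Let $D$ be the set of complete files obtained if all protocols run to their end. It contains a file $e$ with probability $sx_e$, where $x_e$ is the corresponding probability under $\pi$.

Let files arrive at independent Poisson rates $x_e$, and let $\Phi(t)$ be the expected value of those that arrive by time $t$. Submodularity and monotonicity give $\Phi'\ge\mathrm{Roll}-\Phi$, so $\Phi(s)\ge(1-e^{-s})\mathrm{Roll}$.

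Now replace each applicant's arrivals, in turn, by a single draw that gives file $e$ with probability $sx_e$. This cannot lower the expected value, since the marginal value of a set is at most the sum of its members' marginal values. Hence $\mathbb Ew(D)\ge(1-e^{-s})\mathrm{Roll}$.

In tier $i$, interview up to $K_i$ remaining applicants whose protocols ask to continue, preferring low indices. Let $F_a$ be the event that, for every $i$, fewer than $K_i$ protocols of index below $a$ would reach tier $i$. On $F_a$, no head count cuts $a$.

By submodularity, the value earned is at least the sum, over $a\in D$, of $\mathbf 1_{F_a}$ times the marginal value of $a$ given the higher-index members of $D$. The event $F_a$ is independent of the protocols and records of index at least $a$. Therefore
$$\mathrm{Tier}\ge\min_a\Pr[F_a]\,(1-e^{-s})\,\mathrm{Roll}.$$
For each distinct head count, only the first tier having it matters for $F_a$. The number of protocols reaching tier $i$ is a sum of independent indicators with mean at most $sK_i$. A union bound over subsets and the Chernoff bound give
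$$1-\Pr[F_a]\le\sum_{j\ge K}\min\Big\{\frac{(sj)^j}{j!},\ e^{-(1-s)^2j/2}\Big\}.$$
For $s=1/5$, the first four terms $(sj)^j/j!$ sum to less than $0.334$, and successive ratios are below $e/5$. The whole series is below $0.36$, and $0.64\,(1-e^{-1/5})>1/9$. For large $K$, take $s=1-2\sqrt{\log K/K}$, which makes the series $O(1/K)$.

**Subadditive objectives.** We first prove (11) with $\Gamma=CL^3$. Take $H$ and $q$ from Lemma 2, and apply Lemma 1 to $\pi$ with $\eta=1/16$. Run SOLO with the resulting protocols, using the real records as the fresh ones. Define $D$ by letting all protocols run to their end. By (10) and property 3,
$$\mathrm{Tier}\ge q\big(\mathbb E|D|-\varepsilon k/16-\mathbb E[\,|D|\,\mathbf 1_{\rm abort}]\big). \tag{14}$$

Fix a tier $i$. Put $z_t=\Pr[d_{a_t}\ge i\mid h_t,Z]$ and $\Lambda_i=\sum_tz_t$. Since $\pi$ always obeys its head counts, $\mathbb E[\sum_{t'\ge t}z_{t'}\mid h_t,Z]\le K_i$.

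For every integer $j\ge1$ we have $\Lambda_i^j\le j!\sum_{t_1\le\dots\le t_j}z_{t_1}\cdots z_{t_j}$. Conditioning successively on the last index gives $\mathbb E\Lambda_i^j\le j!K_i^j$. Hence $\mathbb Ee^{\Lambda_i/(2K_i)}\le2$, and
$$\Pr[\Lambda_i>20K_iL]\le2n^{-10}.$$

Group the tiers by the dyadic interval $[2^j,2^{j+1})$ containing $K_i$, and call the first tier of each group a *checkpoint*. There are at most $2L$ checkpoints. If SOLO aborts, then for every $a$, more than $K_i/2$ applicants other than $a$ reach some checkpoint $i$.

Condition on a value of $(W,Z)$ with $\Lambda_i\le20K_iL$ at every checkpoint. By property 1 and Markov's inequality, the event just described has probability at most $2L\cdot80\varepsilon L\le1/4$. It is conditionally independent of whether $a\in D$. Thus
$$\mathbb E[\,|D|\,\mathbf 1_{\rm abort}]\le\tfrac14\mathbb E|D|+4\varepsilon Ln^{-9}.$$
Since $\mathbb E|D|\ge\varepsilon k/4$ and $k\ge n^{-5}$, inequality (14) gives $\mathrm{Tier}\ge q\varepsilon k/16\ge\mathrm{Roll}/(CL^3)$. This proves (11).

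It remains to bound the last term of (13). By (12) it is at most $\mathbb E\max_{a\in A_m}v_a+\bar v$. The maximum is a monotone submodular objective dominated by $w$. By the submodular case and (1), this term is at most $10\,\mathrm{Tier}$. ∎

### B.4 Proof of Theorem 2

By (1) we may assume $(272L)^m\le n$. We first prove (11) with $\Gamma=(CL)^{m+2}$.

For a set $S$ of files of length $i$, let $V_i(S)$ be the optimal tiered value obtainable from $S$. Thus $V_m=w$, and $V_{i-1}(S)$ is the largest expected value of $V_i$ after interviewing a subset of $S$ that lies in $\mathcal M_i$. These functions are monotone.

Set $\eta=33^{-m}$ and take $\varepsilon$ from Lemma 1. For $i=m,\dots,1$, we construct a price $q_i$ and a random set $H_i\subseteq A_i$, defined jointly with a run of $\pi$. We view $H_i$ as a set of files of length $i$ and write $k_i=\mathbb E|H_i|$. For an independent $\varepsilon$-sample $B$, we maintain
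$$\mathbb E\,\mathrm{def}_{V_i,q_i}(H_i\cap B)\le\delta_i\,\varepsilon k_i. \tag{15}$$
Lemma 2 starts the induction with $\delta_m=0$. Each step will give
$$\delta_{i-1}=32(\delta_i+\eta),\qquad k_{i-1}\ge\frac{k_i}{272L},\qquad q_{i-1}k_{i-1}\ge\frac{q_ik_i}{544L}. \tag{16}$$
In particular, $k_i\ge n^{-6}$ throughout, so Lemma 1 applies.

**One tier as a process.** Generate the records from independent random tables $U_{a,j}$, where $U_{a,j}$ specifies score $j$ for every possible preceding prefix. Let $\xi$ consist of all tables with $j\ne i$, and treat $\omega_a=X_{a,\le i}$ as a single score.

Given $\xi$, these scores are independent, and $p_a$ is the law of $X_{a,\le i}$ given $X_{a,<i}$. Everything $\pi$ sees can be computed from $\xi$ and the tier-$i$ scores it has revealed. So $\pi$ and $H_i$ define a process.

Apply Lemma 1, and let $\alpha_a$ be the probability, given $(W,Z)$, that the protocol of $a$ accepts if run. Then $\alpha_a=0$ unless $a\in A_i$. By properties 2 and 3 and by (15),
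$$\mathbb E\sum_a\alpha_a\ge k_i/4,\qquad \mathbb E\,\mathrm{def}_{V_i,q_i}(D)\le(\delta_i+\eta)\varepsilon k_i. \tag{17}$$

Let $\theta(D)$ attain the minimum in the deficiency of $D$. For $a\in B$ with $\alpha_a>0$, define
$$\theta_a'=\mathbb E[\theta_a(D)\mid W,Z,B,\ a\in D].$$
Any set $S$ of such applicants lies in $\mathcal M_i$, because it is contained in $A_i$. Starting from their files of length $i-1$, a tiered policy may interview all of them. By monotonicity of $V_i$,
$$V_{i-1}(S)\ge\mathbb E[V_i(D\cap S)\mid W,Z,B]\ge q_i\sum_{a\in S}\alpha_a\theta_a'. \tag{18}$$
Moreover, $\mathbb E\sum_{a\in B}\alpha_a(1-\theta_a')=\mathbb E\,\mathrm{def}_{V_i,q_i}(D)$.

**Choosing one scale.** Let $J_j=\{a:2^{-j-1}<\alpha_a\le2^{-j}\}$, and put
$$\mu_j=\mathbb E\sum_{a\in J_j}\alpha_a,\qquad \lambda_j=\mathbb E\sum_{a\in J_j\cap B}\alpha_a(1-\theta_a').$$
Scales with $2^{-j}\le k_i/(8n)$ contribute at most $k_i/8$ to $\sum_j\mu_j$, and there are at most $17L$ other scales. By (17), scales with $\lambda_j>16(\delta_i+\eta)\varepsilon\mu_j$ contribute at most $k_i/16$. Hence some $j$ satisfies
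$$\mu_j\ge\frac{k_i}{272L},\qquad\lambda_j\le16(\delta_i+\eta)\varepsilon\mu_j.$$

Set $H_{i-1}=J_j$ and $q_{i-1}=2^{-j-1}q_i$. This set is contained in $A_i\subseteq A_{i-1}$ and is independent of $B$. Its expected size satisfies $k_{i-1}\ge2^j\mu_j$.

By (18), the vector $\theta'$ is feasible in the deficiency of $H_{i-1}\cap B$. Therefore
$$\mathbb E\,\mathrm{def}_{V_{i-1},q_{i-1}}(H_{i-1}\cap B)\le2^{j+1}\lambda_j\le32(\delta_i+\eta)\,\varepsilon k_{i-1}.$$
This proves (15) at $i-1$, together with (16).

**The first tier.** The recursion gives $\delta_1+\eta\le33^{m-1}\eta<1/8$. At $i=1$ we use (17) without choosing a scale. A tiered policy can draw $W$ privately and interview its set $A_1$. By (10), (16), and Lemma 2,
$$\mathrm{Tier}\ge\mathbb EV_1(D)\ge\frac{\varepsilon q_1k_1}{8}\ge\frac{\varepsilon\,\mathrm{Roll}}{128L\,(544L)^{m-1}}.$$
Since $1/\varepsilon=50000\cdot33^{2m}L^2$, this proves (11).

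**Stars.** Put $g_{a,i}=\mathbb E[v_a\mathbf 1\{\sigma_a=i\}\mid X_{a,<i}]$, which is at most $\tau$. Under any policy, the event $a\in A_i$ depends on $X_a$ only through $X_{a,<i}$. So the last term of (13) is at most $\sum_i\mathbb E\sum_{a\in A_i}g_{a,i}$.

For each $i$, consider the $i$-tier instance with additive utilities $g_{a,i}$. Given a tiered policy for it, keep one applicant of $A_i$ with $\sigma_a=i$, if there is one, and take that applicant through the remaining tiers. By (12), the resulting value under $w$ is at least the additive value minus $\bar v$.

The tiered optimum of the additive instance is thus at most $2\,\mathrm{Tier}$. Applying (11) to each of these instances gives $\mathrm{Roll}\le(m+1)(2\Gamma+1)\mathrm{Tier}$, which is the first claim.

**One-at-a-time policies.** Repeat the proof with a deterministic one-at-a-time policy $\pi$, using its earnings in place of $\mathrm{Roll}$. Instead of Lemma 2, let $H_m$ be its hires with utility in $[q_m,2q_m)$, for the best of at most $8L$ dyadic ranges between $\tau/n^5$ and $\tau$. This loses one further factor of $2$.

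We claim inductively that membership of $a$ in $H_i$ is determined by $X_{a,\le i}$ and by what $\pi$ had seen when it started $a$. This holds for $i=m$.

If it holds for $i$, then the final assertion of Lemma 1 applies to the tier-$i$ process, with $\varepsilon=\eta^2/(112L)\ge n^{-2}$. The number $\alpha_a=\frac12\Pr[a\in H_i\mid G_a]$ is obtained by averaging over $X_{a,i}$ alone. It is therefore determined by $X_{a,<i}$ and the same history, which proves the claim for $i-1$.

The larger $\varepsilon$ saves one factor of $L$. The argument for stars is unchanged, since truncating $\pi$ after tier $i$ and hiring all of $A_i$ gives a one-at-a-time policy for the additive instance. ∎

### B.5 Proof of Theorem 3

Fix an integer $b\ge2$. Let $N=b^{14m}$, let $Q$ be a prime in $[N^b,2N^b]$, and put $\gamma=\sqrt{24m/N}\le1$.

All scores are pass/fail, and an applicant who fails a tier fails all later ones. An applicant is *alive after tier $i$* if it was interviewed in tier $i$ and passed.

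A *module of depth $i$* is an $i$-tier instance with classes $\mathcal M_1,\dots,\mathcal M_{i+1}$ and utilities $u(a)\in[0,1]$. We call the members of $\mathcal M_{i+1}$ *cohorts*, and require each cohort to have total utility at most $1$. The *yield* $y$ is the largest utility of a cohort whose members are alive after tier $i$.

Call a policy *admissible* if it finishes each tier before starting the next, and interviews only members of a set in $\mathcal M_1$ chosen in advance. It may adapt within tiers. Every tiered policy is admissible.

**The tree.** Take the non-root nodes of an $N$-ary tree of depth $b$. Each has utility $1/b$ and passes with probability $1/N$. A set is in $\mathcal M_1$ if the parents of its members lie on one root-to-leaf path, called the *spine*. Cohorts are subsets of root-to-leaf paths.

A one-at-a-time policy interviews the children of its current node until one passes, keeps that child, and moves to it. If none passes, it moves to any child. It earns at least $1/2$.

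For an admissible policy the spine is fixed in advance, and an interviewed cohort has at most one node off the spine. Hence
$$\mathbb E(y-1/b)_+\le1/N. \tag{19}$$

**Filtering.** Given a module of depth $i$, add a tier whose class is the old $\mathcal M_{i+1}$. An alive applicant $a$ passes it with probability $u(a)$. The new utilities equal $1$, and the new cohorts have at most one member.

A one-at-a-time policy sends each applicant it would have kept directly to the new tier, and keeps the first who passes. Since $1-e^{-y}\ge y/2$ on $[0,1]$, its expected earnings drop by at most a factor of $2$.

**Stacking.** Given a module of depth $i$, called the *block*, we build another module of depth $i$. It has levels $\ell=1,\dots,b$. Level $\ell$ has $N^\ell$ *slots*, labeled by distinct elements of $\mathbb F_Q$. Each slot holds $Q$ independent copies of the block, indexed by $\mathbb F_Q$.

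In every tier, a shortlist may use at most one copy per slot and must obey that copy's class. Utilities in level $\ell$ are divided by $bN^\ell$.

A *scenario* chooses one cohort of the block for every slot. Our blocks will have at most $Q^{3m}$ cohorts, and there are at most $2N^{\ell-1}$ slots before level $\ell$. So the choices before level $\ell$, called the *$\ell$-prefix*, can be encoded injectively as a polynomial over $\mathbb F_Q$ of degree less than $6mN^{\ell-1}$.

The value of this polynomial at a slot of level $\ell$ names a copy, and the scenario places its chosen cohort in that copy. The new cohorts are the subsets of the sets placed by scenarios. Each has utility at most $1$.

A one-at-a-time policy proceeds level by level and runs the block's policy in each named copy. Its expected earnings equal those of the block's policy.

**The instance.** Let $\mathcal I_1$ be the stacked tree. Obtain $\mathcal I_{i+1}$ by filtering $\mathcal I_i$ and then stacking. A one-at-a-time policy earns at least $2^{-m}$ on $\mathcal I_m$.

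The tree has at most $2Q$ applicants and at most $Q^2$ cohorts. Stacking multiplies the number of applicants by at most $Q^3$. So $\mathcal I_i$ has at most $2Q^{3i+1}$ applicants, and every block has at most $Q^{3m}$ cohorts, as required. Stacked utilities are at most $1/N$, so in every block the last-tier pass probabilities are at most $1/N$.

**Admissible policies on a stack.** Condition on the set chosen in advance. It opens at most one copy per slot. Let $\bar y_\ell$ be the average, over the slots of level $\ell$, of the block yield in the open copy, counting $0$ if there is none.

Call an $\ell$-prefix *popular* if its polynomial names the open copy in at least a $\gamma$ fraction of the slots of level $\ell$. Distinct prefixes agree on at most a fraction $6m/N=\gamma^2/4$ of these slots. If $r=\lceil2/\gamma\rceil$ prefixes were popular, the slots where they name the open copy would cover a fraction at least
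$$r\gamma-\binom r2\frac{\gamma^2}{4}\ge2-\frac34>1.$$
So each level has at most $2/\gamma$ popular prefixes.

Let $U$ be the union of the sets placed by all popular prefixes. It is fixed in advance and has utility at most $2b/\gamma$. Its alive members therefore have expected utility at most $2b/(\gamma N)$.

For any scenario, let $\ell^*$ be the last level whose prefix is popular, with $\ell^*=0$ if there is none. We bound its alive members in three parts:

- Those before level $\ell^*$ lie in $U$.
- Those in level $\ell^*$ contribute at most $\bar y_{\ell^*}/b$.
- Those in each later level contribute at most $\gamma/b$.

Hence, for every $g\ge0$,
$$\mathbb E(y-g/b)_+\le\max_\ell\mathbb E(\bar y_\ell-g)_++\gamma+\frac{2b}{\gamma N}. \tag{20}$$

**The recursion.** Let $e_i$ be the supremum of $\mathbb E(y-b^{-(i+1)})_+$ over admissible policies for $\mathcal I_i$, and put $e_0=0$. We claim that in $\mathcal I_i$,
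$$\mathbb E(\bar y_\ell-b^{-i})_+\le e_{i-1}+N^{-1/2}. \tag{21}$$
For $i=1$ this follows from (19) and convexity.

For $i>1$, the average $\bar y_\ell$ is at most $N^{-\ell}$ times the number of tier-$i$ passes in level $\ell$. In each open copy, the pass probabilities of those interviewed sum to at most the yield of the underlying copy of $\mathcal I_{i-1}$, which is at most $1$. The number of passes minus the sum of these probabilities is the final value of a martingale, with variance at most $N^\ell$.

Restricted to the underlying copy of $\mathcal I_{i-1}$, the policy is a randomized admissible policy. Convexity now gives (21).

Combining (20) and (21),
$$e_m\le m\Big(N^{-1/2}+\gamma+\frac{2b}{\gamma N}\Big)\le7m^{3/2}bN^{-1/2}\le b^{-(m+1)}.$$
Every admissible policy thus earns at most $2b^{-(m+1)}$ on $\mathcal I_m$. The ratio is at least $(b/2)^{m+1}$.

**Choosing $b$.** The logarithm of the number of applicants is at most $5m\log(2N^b)\le75m^2b\log b$. Given $n$, put
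$$x=\frac{\log n}{75m^2\log\log n}.$$
If $x<2$, the claimed ratio $(x/4)^{m+1}$ is below $1$, and an instance with one useful applicant suffices. Otherwise take $b=\lfloor x\rfloor\ge x/2$ and pad the instance with worthless applicants.

Finally, prepend a tier that everyone passes, with class $\mathcal M_1$. A policy that finishes this tier before starting the next is admissible on the remaining tiers, however it adapts within them. The one-at-a-time policy is unaffected. This proves the last assertion. ∎
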